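# Top-Two Thompson Sampling with Tied Contexts: A Limit Law and the Sharp Rate of False Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the contextual top-two Thompson sampling policy (TTTS-C) of Shi, Peng and Zhang when, in some contexts, the $m_c$-th and $(m_c+1)$-th best designs are equally good. The sampling distributions belong to a smooth identifiable family with a compact parameter space and possible nuisance parameters. The prior is uniform and the hyperparameter is fixed. For ties of any multiplicity, the sampling ratios converge in distribution, and their limit is random in all but one case. Our main result concerns a context in which exactly two designs tie. Consider the large-budget probability that the posterior favors a given one of them with confidence $1-\varepsilon$. If no other context is tied and the policy uses a fair coin, this probability is $\varepsilon$. If any other context is tied, it is $(1+o(1))\,\varepsilon\ln(1/\varepsilon)$ as $\varepsilon\to0$, whatever the family, the hyperparameter and the other ties.

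## 1. Introduction.

Ranking and selection (R&S) procedures spend a limited simulation budget on finding the best of finitely many designs. In the contextual problem, several contexts share one budget, and the top $m_c$ designs are wanted in each context $c$. Shi, Peng and Zhang [16] propose the TTTS-C policy for this problem and analyze its posterior convergence for identifiable families with nuisance parameters. They assume that no two designs perform equally well.

Among many comparisons, some may well be null. A change to a production process, for example, may have no effect on product lifetime. We call a context *tied* if its $m_c$-th and $(m_c+1)$-th best designs are equally good. Either choice is then harmless, but the experiment also reports how sure it is. How often does TTTS-C report near certainty that one of two equal designs is better? Can the answer depend on other contexts, whose samples carry no information about these two designs?

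It can. TTTS-C visits a context roughly in proportion to its posterior uncertainty. If noise makes a tied context look settled, the budget moves elsewhere and the error goes uncorrected. An untied context cannot hold the budget for long, because it soon looks more settled still. A second tied context can. Under the assumptions of Section 2, if exactly two designs $i,j$ tie in context $c$, we prove

$$
\lim_{T\to\infty}\mathbb P\big(\Pi_T(\mu_i>\mu_j)\ge1-\varepsilon\big)=
\begin{cases}
\varepsilon,&\text{no other context is tied, and }\gamma(c)=\tfrac12,\\[2pt]
(1+o(1))\,\varepsilon\ln(1/\varepsilon),&\text{some other context is tied.}
\end{cases}
$$

Here $\Pi_T$ is the posterior after $T$ samples, $\gamma$ is the hyperparameter, and $o(1)$ refers to $\varepsilon\to0$.

The paper makes three contributions. First, we obtain the joint limit law of the sampling ratios and the standardized estimation errors for ties of any multiplicity. Second, we derive an exact identity for the miscalibration of the limiting posterior at a two-way tie. Third, we use this identity to prove the sharp asymptotics above, which show how to correct the reported confidence.

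### 1.1. Related work.

Russo [15] introduced top-two Thompson sampling. Jourdan et al. [7] extend it to bounded distributions, You et al. [19] to top-$m$ selection, and Shi et al. [16] to multiple contexts. These works require a unique correct selection. Ties among *inferior* designs have received some attention. Komiyama [9] and Li and Wan [11] show that they can prevent exponential decay of the frequentist error, and Nguyen and Dam [13] analyze a top-two rule in their presence. We consider ties at the selection boundary, where the optimal posterior large deviations rate is zero.

More is known about ordinary Thompson sampling with equal arms. Kalvit and Zeevi [8] exhibit random limiting sampling ratios, and Kuang and Wager [10] and Fan and Glynn [2] develop diffusion approximations. The closest work is Han [3], who shows that the sampling ratios of tied optimal arms converge to the invariant law of a diffusion and that their normalized means have non-Gaussian limits. See also [20] for the Beta–Bernoulli model and [18] for the bias of sample means after bandit sampling.

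Our proof of the limit law follows Han's plan: pass to logarithmic time, then use Hörmander's theorem and the support theorem. We carry it out for top-two resampling, multiple contexts, top-$m_c$ selection and nuisance parameters. The main new step is to determine the tail of the limit. To our knowledge, no sharp tail asymptotics were known for limit laws of this kind. The argument uses a Brownian representation due to Robbins and Siegmund [14] and the rate conservation principle of queueing theory [12]. That data-dependent sample sizes can inflate significance is classical [1].

Section 2 defines the problem, and Section 3 describes TTTS-C near a tie. Section 4 states the results, and Section 5 concludes. Proofs are in the appendices.

## 2. Problem definition.

The finite set of designs $\mathcal D$ is the disjoint union of sets $\mathcal D_c$ indexed by contexts $c\in\mathcal C$, and $1\le m_c<|\mathcal D_c|$. Design $d$ produces i.i.d. samples $Y_{d,1},Y_{d,2},\dots$ with density $p(y\mid\theta_d^*)$, independently of the other designs. The parameter is $\theta=(\mu,\eta)\in\Theta$, where $\mu\in\mathbb R$ measures performance and $\eta$ is a nuisance parameter. A *selection* is a tuple $S=(S_c)_{c\in\mathcal C}$ with $S_c\subset\mathcal D_c$ and $|S_c|=m_c$.

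Let $\mu_c^\circ$ be the $m_c$-th largest true performance in context $c$. The context is tied if the $(m_c+1)$-th largest also equals $\mu_c^\circ$. In that case, put

$$
\mathcal T_c=\{d\in\mathcal D_c:\mu_d^*=\mu_c^\circ\},\qquad \ell_c=m_c-|\{d\in\mathcal D_c:\mu_d^*>\mu_c^\circ\}|.
$$

The designs in $\mathcal T_c$ compete for $\ell_c$ places, where $1\le\ell_c<|\mathcal T_c|$. Let $\mathcal T$ be the union of these sets and $r=|\mathcal T|$. We assume throughout that $\mathcal T\neq\emptyset$. Ties away from the boundary are allowed and play no role.

We write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. The letter $C$ denotes a deterministic positive constant that may change from line to line.

### 2.1. Assumptions.

**Assumption 1.** The set $\Theta$ is compact and contains every $\theta_d^*$ in its interior. The densities are positive on a common support and continuous in $\theta$. For each $d$, the average $n^{-1}\sum_{l\le n}\ln\{p(Y_{d,l}\mid\theta_d^*)/p(Y_{d,l}\mid\theta)\}$ converges almost surely, uniformly on $\Theta$, to the Kullback–Leibler divergence $D(\theta_d^*\Vert\theta)$. This limit is continuous in $\theta$ and vanishes only at $\theta_d^*$.

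**Assumption 2.** For $d\in\mathcal T$, the function $\ln p(y\mid\cdot)$ is three times continuously differentiable near $\theta_d^*$, with third derivatives dominated by an integrable function of $Y_{d,1}$. At $\theta_d^*$, the score has mean zero, a finite fourth moment and a nonsingular covariance $I_d$. The Hessian there has mean $-I_d$ and a finite second moment.

Assumption 1 is essentially the setting of [16], and Assumption 2 adds classical smoothness. Both examples of [16], normal samples with unknown variance and censored Weibull lifetimes, satisfy them on compact sets where the variance, shape and scale are positive.

### 2.2. Bayesian framework.

The $\theta_d$ have independent uniform priors on $\Theta$, so the posterior $\Pi_t$ after $t$ samples is a product over designs. All probabilities $\mathbb P$ are computed under the fixed true parameter.

For $d\in\mathcal T$, put $\sigma_d^2=(I_d^{-1})_{11}$ and

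$$
\xi_{d,l}=\sigma_d^{-1}\big(I_d^{-1}\nabla\ln p(Y_{d,l}\mid\theta_d^*)\big)_1,\qquad Z_{d,n}=n^{-1/2}\sum_{l\le n}\xi_{d,l}.
$$

The $\xi_{d,l}$ have mean zero, variance one and a finite fourth moment. We use the following almost sure form of the Bernstein–von Mises theorem.

**Lemma 1.** *Almost surely, the posterior of $\mu_d$ based on $n$ samples concentrates at $\mu_d^*$ as $n\to\infty$. For $d\in\mathcal T$, it is within total variation distance $O(n^{-1/6})$ of $N(\mu_d^*+\sigma_dZ_{d,n}/\sqrt n,\ \sigma_d^2/n)$.*

## 3. Top-two Thompson sampling.

Fix $\gamma\in(0,1)^{\mathcal C}$. At step $t+1$, TTTS-C [16, Algorithms 2 and 3] does the following.

1. Draw a parameter from $\Pi_t$, and let $S$ be its selection of top designs.
2. Redraw until the resulting selection $S'$ differs from $S$.
3. Choose $c$ uniformly among the contexts with $S_c\ne S_c'$.
4. With probability $\gamma(c)$, simulate a uniform element of $S_c\setminus S_c'$. Otherwise simulate a uniform element of $S_c'\setminus S_c$.

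Let $\chi_d(S,S')$ be the probability that steps 3 and 4 produce $d$, and let $\pi_t$ be the posterior law of the selection. The conditional probability of simulating $d$ is $\psi_{t+1}(d)=\Psi_d(\pi_t)$, where

$$
\Psi_d(\pi)=\sum_{S\ne S'}\frac{\pi(S)\,\pi(S')}{1-\pi(S)}\,\chi_d(S,S').\tag{1}
$$

The map $\Psi$ is continuous away from point masses.

Lemma 1 suggests a Gaussian version of this rule. For $(u,z)\in(0,\infty)^r\times\mathbb R^r$, draw independent $\tilde\mu_d\sim N(\sigma_dz_d/\sqrt{u_d},\ \sigma_d^2/u_d)$ for $d\in\mathcal T$. Classify every design outside $\mathcal T$ correctly, and give the $\ell_c$ open places of each tied context to the largest $\tilde\mu_d$. Let $\pi^{u,z}$ be the law of this selection, and define

$$
g_d(u,z)=\Psi_d(\pi^{u,z}),\qquad d\in\mathcal T.\tag{2}
$$

Let $N_d(t)$ count the samples of design $d$ up to time $t$. Write $N(t)=(N_d(t))_{d\in\mathcal T}$ and $Z(t)=(Z_{d,N_d(t)})_{d\in\mathcal T}$.

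**Lemma 2.** *Almost surely under TTTS-C, every $N_d(t)\to\infty$, the difference $\pi_t-\pi^{N(t),Z(t)}$ tends to zero, and $\psi_{t+1}(d)\ge C^{-1}e^{-|Z(t)|^2}$ for all $d\in\mathcal T$ and all large $t$.*

## 4. Asymptotics.

### 4.1. The limit law of the sampling ratios.

After rescaling, the sample sizes $n$ and the cumulative noise $b$ of the tied designs obey

$$
dn_d=g_d(n,z)\,dt,\qquad db_d=\sqrt{g_d(n,z)}\,dW_d,\qquad z_d=b_d/\sqrt{n_d},\tag{3}
$$

with independent Brownian motions $W_d$. A *solution from zero* is a continuous weak solution with $n(0)=b(0)=0$ and all $n_d(t)>0$ for $t>0$. In logarithmic time $s=\ln t$, the state $X=(u,z)=(n/t,z)$ is a time-homogeneous diffusion:

$$
du_d=(g_d-u_d)\,ds,\qquad dz_d=-\frac{g_dz_d}{2u_d}\,ds+\sqrt{\frac{g_d}{u_d}}\,dW_d.\tag{4}
$$

Call a tied context a *fair pair* if $|\mathcal T_c|=2$ and $\gamma(c)=1/2$. Let $H$ be the affine space of vectors $u\in\mathbb R^r$ that sum to one and have equal coordinates within every fair pair. The state space of (4) is $\mathcal X=(H\cap(0,\infty)^r)\times\mathbb R^r$.

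**Proposition 1.** *The diffusion (4) has a unique invariant law $\nu$, and $\nu$ has a density on $\mathcal X$. System (3) has a solution from zero, unique in law. It satisfies $X(t)\sim\nu$ for every $t>0$, and for each $\lambda>0$ the process $(n(\lambda\,\cdot)/\lambda,\ b(\lambda\,\cdot)/\sqrt\lambda)$ has the same law as $(n,b)$.*

**Theorem 1 (Limit law).** *Suppose that Assumptions 1 and 2 hold and at least one context is tied. Under TTTS-C with fixed $\gamma\in(0,1)^{\mathcal C}$,*

$$
\big(N(T)/T,\ Z(T)\big)\Rightarrow\nu,
$$

*and $N_d(T)/T\to0$ in probability for $d\notin\mathcal T$. The limiting sampling ratios are deterministic if and only if exactly one context is tied and it is a fair pair.*

The sampling family enters $\nu$ only through the ratios of the $\sigma_d$ within each tied context.

### 4.2. False confidence.

**Theorem 2 (False confidence).** *In the setting of Theorem 1, let $c$ be a tied context with $\mathcal T_c=\{i,j\}$. For every $\varepsilon\in(0,1)$, the limit*

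$$
F(\varepsilon)=\lim_{T\to\infty}\mathbb P\big(\Pi_T(\mu_i>\mu_j)\ge1-\varepsilon\big)
$$

*exists.*

*(a) If no other context is tied and $\gamma(c)=1/2$, then $F(\varepsilon)=\varepsilon$.*

*(b) If another context is tied, with any multiplicity, then for every fixed $\gamma\in(0,1)^{\mathcal C}$,*

$$
\lim_{\varepsilon\downarrow0}\frac{F(\varepsilon)}{\varepsilon\ln(1/\varepsilon)}=1.
$$

Under equal allocation, the same limit is $\varepsilon$ by Lemma 1. A rule that abandons the context once confidence $1-\varepsilon$ is reached can make it one [1]. TTTS-C lies between these extremes. Its inflation factor stays finite as the budget grows, but it is unbounded as $\varepsilon\to0$.

**Corollary 1.** *In case (b), declaring $i$ superior to $j$ when $\Pi_T(\mu_i\le\mu_j)\le\alpha/\ln(1/\alpha)$ has limiting type I error $(1+o(1))\alpha$ as $\alpha\downarrow0$. Moreover, the reciprocal of the limiting sampling ratio of context $c$ has infinite mean.*

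The proof of (b) has three steps, all carried out for the solution from zero. Define the information about $\mu_i-\mu_j$ and the standardized difference by

$$
V=\Big(\frac{\sigma_i^2}{n_i}+\frac{\sigma_j^2}{n_j}\Big)^{-1},\qquad \zeta=\sqrt V\Big(\frac{\sigma_ib_i}{n_i}-\frac{\sigma_jb_j}{n_j}\Big).
$$

By Theorem 1 and Lemma 1, $\Pi_T(\mu_i>\mu_j)\Rightarrow\Phi(\zeta(1))$. Let $\tau(v)$ be the total budget spent when $V$ reaches $v$.

The first step shows that $B(v)=\sqrt v\,\zeta(\tau(v))$ is a standard Brownian motion. The posterior is therefore calibrated at a fixed *information level*, and all miscalibration comes from reading it at a fixed *budget*. The link between the two is

$$
\omega(y)=\mathbb E[\ln\tau(1)\mid B(1)=y].
$$

The second step estimates this function.

**Proposition 2.** *In case (b), there is a bounded, uniformly continuous function $\omega_0$ such that, as $y\to\infty$ outside a null set,*

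$$
\omega(y)=y^2/2-\ln y+\omega_0(y)+o(1).
$$

The third step is an exact identity.

**Proposition 3.** *In case (b), $\omega$ has a continuously differentiable version, and*

$$
\mathbb P(\zeta(1)>y)=\bar\Phi(y)+\tfrac12\varphi(y)\,\omega'(y),\qquad y\in\mathbb R.
$$

Monotonicity of the left side allows us to differentiate the expansion of $\omega$. This gives $\mathbb P(\zeta(1)>y)\sim y\varphi(y)/2$, which is statement (b).

## 5. Conclusion.

Under TTTS-C, statistically independent contexts interact through their shared budget. For the smooth families considered here, tied contexts take almost the whole budget and divide it at random. A second tied context multiplies the probability of false confidence at a two-way tie by $(1+o(1))\ln(1/\varepsilon)$.

Our limits are taken first in $T$ and then in $\varepsilon$, and we give no finite-budget error bounds. The tail for three or more designs tied in the context under study remains open, as does the case of an adaptively tuned hyperparameter.

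## Appendix A. Posterior approximation and sampling effort.

**Proof of Lemma 1.** Drop the index $d$, and let $L_n(\theta)$ be the log-likelihood ratio of $\theta$ to $\theta^*$. For small $a>0$, let $3\delta>0$ be the minimum of $D(\theta^*\Vert\theta)$ on $\{|\theta-\theta^*|\ge a\}$. Eventually $L_n\le-2\delta n$ on this set, while $L_n\ge-\delta n$ on a fixed small ball around $\theta^*$. This proves concentration.

For a tied design, let $U_n$ be the sum of the scores divided by $\sqrt n$, and put $h=\sqrt n(\theta-\theta^*)$. Taylor's formula, the strong law and the law of the iterated logarithm give $|U_n|=O(\ln n)$ and

$$
L_n=h^\top U_n-\tfrac12h^\top Ih+O\big(|h|^2n^{-1/3}+|h|^3n^{-1/2}\big),\qquad |h|\le a\sqrt n.
$$

The remainder is $O(n^{-1/6})$ for $|h|\le n^{1/12}$. If $a$ is small, then eventually $L_n\le-|h|^2/C$ for $n^{1/12}<|h|\le a\sqrt n$. Beyond that range, $L_n\le-2\delta n$ on a set of polynomial volume. The integral of $\exp(h^\top U_n-h^\top Ih/2)$ is bounded below, so the posterior of $h$ is within $O(n^{-1/6})$ of $N(I^{-1}U_n,I^{-1})$. Take the first coordinate. ∎

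**Proof of Lemma 2.** Let $p_d$ be the $\pi$-probability that $d$ is selected. Considering only the event that the first draw and the first redraw disagree about $d$, we get

$$
\Psi_d(\pi)\ge\frac{p_d(1-p_d)}{|\mathcal C||\mathcal D|}.\tag{5}
$$

Choose an open interval $J$ containing all true performances, such that the parts of $\Theta$ with $\mu$ above $J$ and below $J$ both have positive volume. For every design, the posterior mass of $J$ stays bounded away from zero. This follows from Lemma 1 if the design is sampled infinitely often, and from positivity of the likelihood otherwise.

Suppose that $d$ is sampled finitely often. Its posterior eventually puts fixed positive mass on each side of $J$, so $p_d(1-p_d)$ stays bounded away from zero. Then $\sum_t\psi_t(d)=\infty$ by (5), which contradicts Lévy's conditional Borel–Cantelli lemma. Hence every $N_d(t)\to\infty$, and the second assertion follows from Lemma 1.

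By the law of the iterated logarithm, eventually $\bar\Phi(|Z_{d,n}|)\ge(\ln n)^{-2}$, which dominates $n^{-1/6}$. So each $d\in\mathcal T_c$ eventually has posterior mass at least $\frac12\bar\Phi(|Z_d(t)|)\ge C^{-1}e^{-Z_d(t)^2}$ on each side of $\mu_c^\circ$. Place any $\ell_c$ prescribed members of $\mathcal T_c$ above $\mu_c^\circ$, the other members below, and the remaining designs of the context on their true sides. This event has posterior probability at least $C^{-1}e^{-|Z(t)|^2}$. Now apply (5). ∎

The last argument also applies to $\pi^{u,z}$. Each choice of $\ell_c$ members of $\mathcal T_c$ has probability at least $C^{-1}\exp(-\sum_{d\in\mathcal T_c}z_d^2)$, and

$$
g_d(u,z)\ge C^{-1}\exp\Big(-\sum_{d'\in\mathcal T_c}z_{d'}^2\Big),\qquad d\in\mathcal T_c.\tag{6}
$$

## Appendix B. The limiting diffusion.

We need Proposition 1 for a second rule in Appendix D, so we prove it for a class of rules. Call a map $g:(0,\infty)^r\times\mathbb R^r\to\mathbb R^r$ *regular* if there are a constant $K\ge1$ and an affine space $H$ with the following properties.

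- **(R1)** The map $g$ is smooth, homogeneous of degree zero in $u$ and real analytic in $z$, and $K^{-1}e^{-K|z|^2}\le g_d\le K$.
- **(R2)** For every $u$, the affine hull of $g(u,\mathbb R^r)$ is $H$.
- **(R3)** Some $u^*\in(0,\infty)^r$ lies in the closed convex hull of $g(u,\mathbb R^r)$ for every $u$.

**Lemma 3.** *The rule (2) is regular, with $H$ as in Section 4.1.*

**Proof.** Each $\pi^{u,z}(S)$ is the Gaussian measure of a fixed cone and is less than one. Thus (1) and (6) give (R1).

Let $e_d$ be the unit vectors. Every value of $g$ is a convex combination of the vectors $\gamma(c)e_d+(1-\gamma(c))e_{d'}$ with $d\ne d'$ in the same $\mathcal T_c$, and these vectors have affine hull $H$.

Fix $u$, and choose two designs $d_c,d_c'$ in each $\mathcal T_c$. Send $\ell_c-1$ of the other coordinates of $z$ in $\mathcal T_c$ to $+\infty$ and the rest to $-\infty$. In the limit, only $d_c$ and $d_c'$ compete, and we can prescribe the probability $p_c\in(0,1)$ that $d_c$ wins.

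Let $p_{c'}\to1$ for all $c'\ne c$, and then $p_c\to1$. This sends $g$ to $\gamma(c)e_{d_c}+(1-\gamma(c))e_{d_c'}$, which proves (R2). Taking all $p_c=1/2$ instead gives a limit that does not depend on $u$ and is positive on the chosen designs. Averaging over the choices proves (R3). ∎

For a Brownian motion $W$ and $\lambda>0$, define

$$
\Xi_\lambda=\sup_{0<x\le1}\Big\{x^{-1}\max_{v\le x}W(v)^2-\lambda\ln(1/x)\Big\}.
$$

The maximal inequality on the blocks $e^{-l-1}<x\le e^{-l}$ gives

$$
\mathbb P(\Xi_\lambda>w)\le\sum_{l\ge0}2e^{-(w+\lambda l)/(2e)}\le C_\lambda e^{-w/6},\qquad w\ge0.\tag{7}
$$

Call a continuous process $(n,b)$ *$K$-admissible* if $n$ is absolutely continuous with $K^{-1}e^{-K|z|^2}\le\dot n_d\le K$, and $b$ is a martingale with $d\langle b\rangle=\operatorname{diag}(dn)$. No Markov property is required.

**Lemma 4.** *There are constants $C,a>0$ and compact sets $\mathcal K_\delta\subset[\delta,\infty)^r\times\mathbb R^r$, depending only on $r$ and $K$, such that every $K$-admissible process satisfies*

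$$
\mathbb P(X(t)\notin\mathcal K_\delta)\le C\delta^a
$$

*for small $\delta$. If the process starts from zero, this holds for all $t>0$. If it starts at time one, it holds for all sufficiently large $t$, uniformly over compact sets of initial states.*

**Proof.** Let $t_0\in\{0,1\}$ be the starting time, with $z(t_0)=0$ by convention if $t_0=0$. By the Dambis–Dubins–Schwarz theorem, $b_d=b_d(t_0)+W_d(n_d-n_d(t_0))$ for Brownian motions $W_d$. Take $t$ so large that $n_d(t)\le2Kt$, and put $\underline n=\min_dn_d$. Apply (7), rescaled, with $\lambda=1/(4Kr)$. Outside an event of probability $Ce^{-w/6}$, throughout $[t_0,t]$,

$$
|z|^2\le2R+2rw+\frac1{2K}\ln\frac{2Kt}{\underline n},\qquad R=\sum_d\frac{b_d(t_0)^2}{n_d}.\tag{8}
$$

While $\underline n<y$, the quantity $\sum_d2\sqrt{n_d\wedge y}$ therefore grows at rate at least $C^{-1}e^{-2KR-2Krw}t^{-1/2}$. It never exceeds $2r\sqrt y$.

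We always have $R\le|z(t_0)|^2$, and $R\le1$ once $\underline n\ge|b(t_0)|^2$. Use the growth bound first with $y=|b(t_0)|^2$ and then with $y=\delta t$. If $\underline n(t)<\delta t$, we obtain

$$
t-t_0\le Ce^{2Krw}\big(C_0\sqrt t+\sqrt\delta\,t\big),\qquad C_0=|b(t_0)|e^{2K|z(t_0)|^2}.
$$

Choose $w$ so that $Ce^{2Krw}\sqrt\delta=1/4$. The last inequality is then impossible for $t\ge\max\{4t_0,C_0^2/\delta\}$. Thus $\underline n(t)\ge\delta t$, and (8) gives $|z(t)|^2\le C\ln(1/\delta)$. The exceptional probability is at most $C\delta^a$. ∎

**Proof of Proposition 1.** Let $g$ be any regular rule. The coefficients of (4) are smooth, $H$ is invariant, and (3) shows that there is no explosion. So (4) is well posed on $\mathcal X$, and its semigroup $P_s$ preserves bounded continuous functions.

*Step 1: Transition density.* In Stratonovich form, the noise fields are positive multiples of $\partial_{z_d}$, and the drift field has $u$-component $g-u$. Consider the module over smooth functions generated by the noise fields and their iterated brackets with the noise and drift fields. It contains every $\partial_{z_d}$ and is closed under brackets with the drift and with $\partial_{z_d}$. Hence it contains fields whose $u$-components are the $z$-derivatives of $g$ of every positive order.

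A linear functional that annihilates all these derivatives at one point is constant on $g(u,\mathbb R^r)$ by analyticity. By (R2), it is constant on $H$. The module therefore spans the tangent space of $\mathcal X$ everywhere, which is the parabolic Hörmander condition. A diffusion with smooth coefficients satisfying this condition has a transition density that is jointly smooth in time and both space variables [4, 5].

*Step 2: Minorization.* Let $x^*=(u^*,0)$. By Step 1, there are a neighborhood $O$ of $x^*$ and a ball $O'$ such that the time-one density is bounded below by a positive constant on $O\times O'$.

By the support theorem [17], the diffusion stays close to any smoothly controlled path with positive probability. Here the controls can prescribe $z$ arbitrarily. By (R3), for every $u$ and $\delta>0$, some $z$ satisfies

$$
\langle g(u,z)-u^*,\,u-u^*\rangle<\delta,
$$

and the same $z$ works near $u$. On a bounded time interval, $u$ has bounded speed and stays in a compact set under every control. A piecewise constant control can therefore maintain this inequality, which yields

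$$
|u(s)-u^*|^2\le\delta+e^{-2s}|u(0)-u^*|^2.
$$

Smoothing the control, and making it run from $z(0)$ to $0$, changes $u(s)$ arbitrarily little.

So for each compact $\mathcal K\subset\mathcal X$, there is $s_1$ with $P_{s_1}(x,O)>0$ on $\mathcal K$. This function of $x$ is lower semicontinuous. Consequently $P_{s_1+1}(x,\cdot)\ge\beta\,\mathrm{Unif}(O')$ on $\mathcal K$ for some $\beta>0$.

*Step 3: Convergence.* Lemma 4 and the Krylov–Bogoliubov argument give an invariant law $\nu$, which has a density by Step 1. Define

$$
\Delta=\sup_{\Lambda}\ \lim_{s\to\infty}\ \sup_{\lambda,\lambda'\in\Lambda}\|\lambda P_s-\lambda'P_s\|_{TV},
$$

where $\Lambda$ ranges over tight families of laws on $\mathcal X$. By Lemma 4, one compact set $\mathcal K$ serves every such family: $\lambda P_s(\mathcal K)\ge1/2$ for all $\lambda\in\Lambda$ and all large $s$. Step 2 then gives

$$
\lambda P_{s+s_1+1}=\tfrac\beta2\,\mathrm{Unif}(O')+(1-\tfrac\beta2)\tilde\lambda,
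$$

and the laws $\tilde\lambda$ again form a tight family. Hence $\Delta\le(1-\beta/2)\Delta$, so $\Delta=0$ and $\nu$ is unique.

*Step 4: Solutions from zero.* A stationary version of (4), indexed by $s\in\mathbb R$, gives a self-similar solution of (3) on $(0,\infty)$. It tends to zero in probability as $t\downarrow0$. It extends continuously to $t=0$ by monotonicity of $n$ and Doob's inequality for $b$.

Conversely, take any solution from zero. It has $n(t)/t\in H$, and the laws of $X(t)$, $t>0$, form a tight family by Lemma 4. Apply Step 3 from a starting time tending to zero. This gives $X(t)\sim\nu$ for every $t$, which determines the law of the process. ∎

We write $\nu_g$ for the invariant law of a regular rule $g$.

**Lemma 5.** *Let $g$ be regular. Let $(n^k,b^k)$ be processes on $[0,1]$ starting from zero, and let $g^k$ be adapted processes with values in $[0,K]^r$. Suppose that as $k\to\infty$:*

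*(i) $b^k$ is a martingale, bounded in $L^4$ uniformly in $k$, whose largest jump tends to zero in probability;*

*(ii) the suprema over $t$ of $|n^k(t)-\int_0^tg^k|$ and $|\langle b^k\rangle(t)-\operatorname{diag}\int_0^tg^k|$ tend to zero in $L^1$;*

*(iii) for each $t>0$, $X^k(t)$ is asymptotically tight in $(0,\infty)^r\times\mathbb R^r$, and $g^k(t)-g(X^k(t))\to0$ in probability.*

*Then $X^k(1)\Rightarrow\nu_g$.*

**Proof.** Square-integrable martingales starting at zero are tight if their brackets are tight with continuous limits [6, Theorem VI.4.13]. So $(n^k,b^k)$ is tight, and by (i) and (ii) every limit $(n,b)$ is continuous. The $L^4$ bound shows that $b$ is a martingale with bracket $\operatorname{diag}n$. By (iii) and bounded convergence, $n_d(t)>0$ for $t>0$ and $n(t)=\int_0^tg(X)$. Thus every limit is a solution from zero, and Proposition 1 applies. ∎

## Appendix C. Convergence of TTTS-C.

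**Proof of Theorem 1.** We first prove tightness. For $w\ge1$, let $\mathcal A$ be the event that

$$
Z_{d,n}^2\le w+\frac1{2r}\ln\frac Tn\qquad\text{for all }d\in\mathcal T,\ 1\le n\le T.
$$

Doob's $L^4$ inequality on the blocks $Te^{-l-1}<n\le Te^{-l}$ gives

$$
\mathbb P(\mathcal A^c)\le C\sum_{l\ge0}\big(w+l/(2r)\big)^{-2}\le C/w.
$$

Let $d_t$ be a least sampled tied design at time $t$, and let $\underline N_t$ be its count. Put $a_t=(T/\underline N_t)^{1/2}$ if $1\le\underline N_t\le\delta T$, and $a_t=0$ otherwise. Each design leaves each count at most once, so

$$
\mathbb E\sum_{t<T}a_t\,\psi_{t+1}(d_t)=\mathbb E\sum_{t<T}a_t\mathbf 1\{d_t\text{ is simulated at step }t+1\}\le2r\sqrt\delta\,T.
$$

With probability tending to one, all counts are positive and the lower bound of Lemma 2 holds from time $T/2$ on. If also $\mathcal A$ occurs and $\underline N_T\le\delta T$, every term on the left with $t\ge T/2$ is at least $C^{-1}e^{-rw}$. Therefore

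$$
\limsup_{T\to\infty}\mathbb P\big(\mathcal A^c\cup\{\underline N_T\le\delta T\}\big)\le C/w+Ce^{rw}\sqrt\delta.
$$

Outside this event, $(N(T)/T,Z(T))$ lies in a fixed compact subset of $(0,\infty)^r\times\mathbb R^r$. Choosing $w$ large and then $\delta$ small proves asymptotic tightness.

Now apply Lemma 5 with

$$
n^T(t)=\frac{N(\lfloor tT\rfloor)}T,\qquad b^T_d(t)=\frac1{\sqrt T}\sum_{l\le N_d(\lfloor tT\rfloor)}\xi_{d,l},\qquad g_d^T(t)=\psi_{\lfloor tT\rfloor+1}(d).
$$

Condition (i) follows from the fourth moments of $\xi_{d,l}$ and Burkholder's inequality. Condition (ii) holds because $N_d(t)-\sum_{l\le t}\psi_l(d)$ is a martingale with bounded increments, and only one design is simulated per step. For (iii), use the tightness just proved, Lemma 2 and the continuity of $\Psi$, noting that $\pi^{u,z}$ stays away from point masses on compact sets.

This proves convergence to $\nu$. Since $\sum_du_d=1$ on $H$, the other designs have vanishing ratios. Since $\nu$ has a density on $\mathcal X$, the limit $u$ is deterministic exactly when $H$ is a single point. That is the case of a single fair pair. ∎

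## Appendix D. The tail of the limit law.

Let $(n,b)$ be the solution from zero for the rule (2), let $\mathcal T_c=\{i,j\}$, and put $\mathcal R=\mathcal T\setminus\{i,j\}$.

### D.1. Information time.

For $d=i,j$, put $w_d=n_d/\sigma_d^2$ and $y_d=b_d/\sigma_d$. Let $\rho=w_i/(w_i+w_j)$ and

$$
M=(1-\rho)y_i-\rho y_j=\sqrt V\,\zeta.
$$

The ratio $g_i/(g_i+g_j)$ lies between $\gamma(c)$ and $1-\gamma(c)$. Hence $n_i$, $n_j$ and $V$ are within constant factors of one another, as are their derivatives, and

$$
|d\rho|\le C\,dV/V.\tag{9}
$$

The process $V$ is strictly increasing and, by self-similarity, unbounded. So its inverse $\tau$ is well defined. Let $\mathcal G_t$ be generated by $(n,M,b_{\mathcal R})$ up to time $t$.

**Lemma 6.** *The process $B(v)=M(\tau(v))$ is a standard Brownian motion in the filtration $\mathcal G_{\tau(v)}$. Conditionally on the whole path $B$, the processes $b_d(\tau(\cdot))$, $d\in\mathcal R$, are orthogonal local martingales with brackets $n_d(\tau(\cdot))$.*

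**Proof.** The first assertion is a diffusion version of the representation in [14]. We have

$$
dM=(1-\rho)\,dy_i-\rho\,dy_j-(y_i+y_j)\,d\rho,\qquad d\langle M\rangle=(1-\rho)^2dw_i+\rho^2dw_j=dV.
$$

Fix $t$ and $\lambda\in\mathbb R$, and change measure by $\exp\{\lambda(y_i+y_j)-\lambda^2(w_i+w_j)/2\}$ evaluated at time $t$. Replacing $y_d$ by $y_d-\lambda w_d$ for $d=i,j$ changes neither $M$ nor the rule $g$. By Girsanov's theorem, the shifted process is a solution from zero on $[0,t]$ under the new measure. By uniqueness in law, the two measures agree on $\mathcal G_t$.

The density thus has conditional mean one given $\mathcal G_t$, for every $\lambda$. So $y_i(t)+y_j(t)$ is conditionally $N(0,w_i(t)+w_j(t))$. The derivative $\dot\rho$ is $\mathcal G$-adapted, and by (9) the drift of $M$ is integrable. It has conditional mean zero, so $M$ is a $\mathcal G$-martingale with bracket $V$.

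For $d\in\mathcal R$, put $\tilde W_d(v)=\int_0^{\tau(v)}(\dot V/g_d)^{1/2}db_d$. By Lévy's characterization, $(B,\tilde W_{\mathcal R})$ is a multidimensional Brownian motion in $\mathcal G_{\tau(v)}$. Hence $\tilde W_{\mathcal R}$ remains Brownian when this filtration is enlarged by the whole of $B$. Each $b_d(\tau(\cdot))$ is a stochastic integral against $\tilde W_d$, which gives the second assertion. ∎

### D.2. The budget spent elsewhere.

Assume that $\mathcal R\neq\emptyset$. Put $q(y)=\Phi(y)\bar\Phi(y)$, and define the *clock*

$$
A(v)=\int_0^v\frac{dv'}{q\big(B(v')/\sqrt{v'}\big)}.
$$

Since $4\le1/q(y)\le Ce^{y^2}$, inequality (7) with $\lambda=1/2$ shows that $A$ is finite and $\ln A(1)\in L^2$.

**Proof of Proposition 2.** We split $\ln\tau(1)$ into $\ln A(1)$, which depends only on $B$, and $\ln(\tau(1)/A(1))$.

*Step 1: The other contexts in clock time.* Let $\pi$ denote the law of the selection in the contexts other than $c$. It is a function of $(n_{\mathcal R},z_{\mathcal R})$. Put

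$$
Q_S=\sum_{S'}\frac{\pi(S')}{1+|\{c':S'_{c'}\ne S_{c'}\}|},\qquad h_\pm=\sum_S\frac{\pi(S)\,Q_S}{1-\Phi(\pm\zeta)\,\pi(S)}.
$$

Splitting (1) according to whether the first draw prefers $i$ or $j$, we get, with $\gamma=\gamma(c)$,

$$
g_i=q(\zeta)\big(\gamma h_++(1-\gamma)h_-\big),\qquad g_j=q(\zeta)\big((1-\gamma)h_++\gamma h_-\big).
$$

Hence $h:=\frac d{dt}A(V(t))=\dot V/q(\zeta)$ is a linear combination of $h_+$ and $h_-$. Its coefficients are positive continuous functions of $\rho\in[0,1]$.

Because another context is tied, $1-\pi(S)\ge C^{-1}e^{-|z_{\mathcal R}|^2}$ for every $S$. Also $1/|\mathcal C|\le Q_S\le1$. Therefore

$$
C^{-1}\le h\le Ce^{|z_{\mathcal R}|^2}.\tag{10}
$$

In clock time, design $d\in\mathcal R$ is sampled at rate $g_d/h$. Given $B$, the clock is a deterministic function of $v$. By (6), (10) and Lemma 6, for almost every path $B$, the process $(n_{\mathcal R},b_{\mathcal R})$ in clock time is conditionally $K$-admissible, with $K$ independent of the path. From now on we discard the exceptional paths.

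By (10), $\sum_{d\in\mathcal R}n_d(\tau(1))\le\tau(1)\le CA(1)$. Lemma 4 at clock time $A(1)$ now gives

$$
\mathbb E\big[\ln^2(\tau(1)/A(1))\mid B\big]\le C.\tag{11}
$$

*Step 2: The limit when context $c$ looks settled.* As $\zeta\to+\infty$, the rates $g_{\mathcal R}/h$ converge locally uniformly in $(n_{\mathcal R},z_{\mathcal R},\rho)$ to $g^\rho=g'/h^\rho$. Here $g'$ is the rule (2) without context $c$, and $h^\rho$ is obtained from $h$ by setting $\Phi(\zeta)=1$ and $\Phi(-\zeta)=0$.

Each $g^\rho$ is regular:

- Property (R1) follows from the formulas, (6) and (10).
- We have $h^\rho\to\infty$ when some $\pi(S)\to1$, so zero lies in the closure of the image. The affine hull of the image is then the linear span of the affine space of $g'$. This is (R2).
- The configurations with all $p_c=1/2$ in Lemma 3 give (R3).

Define $\kappa(\rho)=\int\ln(\sum_du_d)\,d\nu_{g^\rho}$. This function is bounded by Lemma 4. It is continuous by Lemma 5, with uniform integrability supplied by Lemma 4. Write $\rho_v=\rho(\tau(v))$.

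Call a path $B$ *$L$-settled* if $A(1)\ge L$ and every $v\le1$ with $A(v)\ge A(1)/L$ satisfies $v\ge1-1/L$ and $B(v)/\sqrt v\ge L$. We claim that

$$
\sup_{B\ L\text{-settled}}\Big|\mathbb E\big[\ln(\tau(1)/A(1))-\kappa(\rho_1)\mid B\big]\Big|\to0\qquad(L\to\infty).\tag{12}
$$

Take any sequence of $L_k$-settled paths with $L_k\to\infty$. Under the corresponding conditional laws, divide clock time and $n_{\mathcal R}$ by $A(1)$, and divide $b_{\mathcal R}$ by $\sqrt{A(1)}$. The rescaled processes are $K$-admissible, so Lemma 4 gives tightness at each time. On $[1/L_k,1]$ we have $\zeta\ge L_k$, and $\rho$ varies by at most $C/L_k$ by (9).

Apply the proof of Lemma 5 with $\rho$ as an extra adapted coordinate. In every subsequential limit, $\rho$ is constant on $(0,1]$. Conditionally on its value, the limit is a solution from zero for $g^\rho$, so its state at time one has law $\nu_{g^\rho}$. Moreover, $n_i+n_j\le C$ at time $\tau(1)$. Hence $\tau(1)/A(1)$ differs from the sum of the rescaled $n_d$, $d\in\mathcal R$, by at most $C/L_k$. The bound (11) and the continuity of $\kappa$ give (12).

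*Step 3: The clock given $B(1)=y$.* Under this conditioning, $B(v)=yv+B^\circ(v)$ with $B^\circ$ a Brownian bridge. For $0\le x<y^2$, put $v=1-x/y^2$ and $f_y(x)=q(y)/q(B(v)/\sqrt v)$. Then

$$
J_y:=y^2q(y)A(1)=\int_0^{y^2}f_y(x)\,dx.
$$

We use the fact that $q(y)$ is within constant factors of $\varphi(y)/(1+|y|)$ on $\mathbb R$, together with the identity

$$
\frac{B(v)^2}{2v}-\frac{y^2}2=-\frac x2+yB^\circ(v)+\frac{B^\circ(v)^2}{2v}.
$$

As $y\to\infty$, the process $x\mapsto y(B(v)/\sqrt v-y)$ converges in law to $W(x)-x/2$, locally uniformly. Also $q(y)/q(y+a/y)\to e^a$ locally uniformly in $a$. So $f_y\Rightarrow\exp(W(x)-x/2)$ on bounded intervals.

For the tail, set

$$
\Xi=\sup_v\Big\{\frac{B^\circ(v)^2}v-\frac12\ln\frac1v\Big\},\qquad \Xi'_y=\sup_v\Big\{yB^\circ(v)-\frac{y^2(1-v)}4\Big\}.
$$

The variable $\Xi$ has an exponential tail, by (7) and the representation $B^\circ(v)=W(v)-vW(1)$. The representation $B^\circ(v)=vW((1-v)/v)$ shows that $\Xi'_y$ is dominated by an exponential variable with mean two. Since $(1+|B(v)|/\sqrt v)/(1+y)\le2\exp(B^\circ(v)^2/(2v))$, we get

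$$
f_y(x)\le Ce^{\Xi+\Xi'_y}\,e^{-x/4}\,(1-x/y^2)^{-1/2}.
$$

It follows that

$$
\int_{x_0}^{y^2}f_y(x)\,dx\le Ce^{\Xi+\Xi'_y}\big(e^{-x_0/4}+y^2e^{-y^2/8}\big).\tag{13}
$$

Thus $J_y\Rightarrow\int_0^\infty e^{W(x)-x/2}dx\in(0,\infty)$, and $\ln J_y\le C+\Xi+\Xi'_y$.

For $y\ge2$ and $x\le1$, the same identity gives $\ln f_y(x)\ge-C-2y|B^\circ(v)|$, where $yB^\circ(v)$ has variance at most one. Jensen's inequality gives $\ln J_y\ge\int_0^1\ln f_y$. Hence $\ln J_y$ is bounded in $L^2$, and its mean converges. For some real constant $c_0$,

$$
\mathbb E[\ln A(1)\mid B(1)=y]=y^2/2-\ln y+c_0+o(1).\tag{14}
$$

Fix $L$. By (13), if $x_0$ is large, then $A(1-x_0/y^2)<A(1)/L$ with conditional probability close to one for all large $y$. On $[1-x_0/y^2,1]$, the ratio $B(v)/\sqrt v$ is close to $y$. So $B$ is $L$-settled with conditional probability tending to one. Combining (11), (12) and (14) gives the stated expansion with

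$$
\omega_0(y)=c_0+\mathbb E[\kappa(\rho_1)\mid B(1)=y].
$$

*Step 4: Regularity of $\omega_0$.* By (9), $\kappa(\rho_{1-\delta})\to\kappa(\rho_1)$ uniformly as $\delta\downarrow0$. The increment $B(1)-B(1-\delta)$ is independent of $\mathcal G_{\tau(1-\delta)}$. Hence $\mathbb E[\kappa(\rho_{1-\delta})\mid B(1)=y]$ is the integral of a fixed bounded function against $N((1-\delta)y,\ \delta(1-\delta))$, and is Lipschitz in $y$. So $\omega_0$ has a version that is a uniform limit of bounded Lipschitz functions. ∎

### D.3. From information time to budget time.

**Proof of Proposition 3.** For $x\in\mathbb R$, put

$$
U_x=e^{-x/2}B(e^x),\qquad G_x=\ln\tau(e^x)-x.
$$

By self-similarity, $(U,G)$ is stationary. By Lemma 6, $U$ is an Ornstein–Uhlenbeck process with generator $\mathcal Lf=(\varphi f')'/(2\varphi)$. The process $G$ is adapted and continuously differentiable, with $1+G'>0$. Moreover, $G_0\in L^2$ by (11) and $\ln A(1)\in L^2$.

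Let $f$ be bounded and nonnegative. The law of $\zeta(t)$ does not depend on $t$. Substituting $s=x+G_x$ and using stationarity, we get

$$
\begin{aligned}
\mathbb Ef(\zeta(1))&=\mathbb E\int_0^1f(\zeta(e^s))\,ds\\
&=\int_{\mathbb R}\mathbb E\big[f(U_0)(1+G_0')\mathbf 1\{0\le x+G_0\le1\}\big]\,dx=\mathbb E\big[f(U_0)(1+G_0')\big].
\end{aligned}
$$

In particular, $G'_0$ is integrable, and the formula extends to all bounded $f$.

Now let $f$ be smooth with compact support. Apply Itô's formula to $f(U_x)G_x$ on $[0,1]$ and take expectations. The stochastic integral has mean zero because $G_0\in L^2$. Stationarity gives

$$
\mathbb E[f(U_0)G_0']+\mathbb E[G_0\,\mathcal Lf(U_0)]=0.
$$

Since $U_0=B(1)$ and $G_0=\ln\tau(1)$, the last two displays yield

$$
\mathbb Ef(\zeta(1))=\int f\varphi-\frac12\int\omega\,(\varphi f')'.
$$

So, in the sense of distributions, the law of $\zeta(1)$ is $\varphi-\frac12(\varphi\omega')'$. Integrating once gives

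$$
\mathbb P(\zeta(1)>y)=\bar\Phi(y)+\tfrac12\varphi(y)\omega'(y)+c_1
$$

for a constant $c_1$. The left side is continuous because $\nu$ has a density, so $\omega$ has a continuously differentiable version. If $c_1\ne0$, then $\omega'(y)\sim-2c_1/\varphi(y)$ as $y\to\infty$, which contradicts Proposition 2. ∎

**Proof of Theorem 2.** We have $\Pi_T(\mu_i>\mu_j)\Rightarrow\Phi(\zeta(1))$, and $\zeta(1)$ has no atoms. So $F(\bar\Phi(y))=\mathbb P(\zeta(1)>y)=:\bar F(y)$.

In case (a), $n_i(t)=n_j(t)=t/2$. Then $b_i(1)$ and $b_j(1)$ are independent $N(0,1/2)$ variables, and $\zeta(1)$ is standard normal.

In case (b), the expansion in Proposition 2 holds without an exceptional set for the continuous version of $\omega$. Hence $\omega(y+\delta/y)-\omega(y)\to\delta$ for every real $\delta$. Proposition 3 and the bound $\bar\Phi(y)/\varphi(y)\le1/y$ then give, for $\delta>0$,

$$
\int_y^{y+\delta/y}\frac{2\bar F}{\varphi}\to\delta,\qquad \int_{y-\delta/y}^{y}\frac{2\bar F}{\varphi}\to\delta.
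$$

Because $\bar F$ is nonincreasing, the first integral is at most $2\delta e^{\delta+o(1)}\bar F(y)/(y\varphi(y))$. The second is at least $2\delta e^{-\delta}\bar F(y)/(y\varphi(y))$. Therefore

$$
e^{-\delta}\le\liminf_{y\to\infty}\frac{2\bar F(y)}{y\varphi(y)}\le\limsup_{y\to\infty}\frac{2\bar F(y)}{y\varphi(y)}\le e^{\delta}.
$$

Let $\delta\downarrow0$. With $\varepsilon=\bar\Phi(y)$, we have $y\varphi(y)/2\sim\varepsilon y^2/2\sim\varepsilon\ln(1/\varepsilon)$. ∎

**Proof of Corollary 1.** The first claim is Theorem 2(b) with $\varepsilon=\alpha/\ln(1/\alpha)$. For the second, the limiting ratio $n_i(1)+n_j(1)$ is at most $CV(1)$. By self-similarity,

$$
\mathbb P(V(1)\le v)=\mathbb P(\tau(v)\ge1)=\mathbb P(\tau(1)\ge1/v),
$$

so $1/V(1)$ has the law of $\tau(1)$. Jensen's inequality and Proposition 2 give, for large $y_0$,

$$
\mathbb E\tau(1)\ge\int e^{\omega(y)}\varphi(y)\,dy\ge C^{-1}\int_{y_0}^\infty\frac{dy}y=\infty.\qquad∎
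$$
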